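# Horizon Blindness Under Finite Attention: A Sharp Speed Limit for the Shared Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Yan, Li and Zhu show that when a content corpus turns over at rate $\omega$, a $t$-period exploration switch-off reveals at most a fraction $\omega t$ of its eventual corpus effect. They assume that inflow never dips below its final level, and argue that finite viewer attention leaves the bound intact. We show that finite attention can break both the assumption and the bound, and we find the exact replacement.

We study mean-field ecosystems with one shared corpus, any number of creator types, increasing concave posting responses, and a posting multiplier of at most $A$. Total organic attention is nondecreasing in the corpus. For a single turnover rate, the share of the peak corpus gap expressed by period $t$ is at most an explicit envelope $S(t)\le\min(A\omega,\sqrt\omega)\,t$. Ecosystems with small effects approach this envelope at all horizons simultaneously. Every gap is monotone if and only if $\sqrt{1-1/A}+\sqrt\omega\le1$. The shortest possible settling time for a relative effect $\delta$ is of order $\delta/\omega+1/(A\omega)+1/\sqrt\omega$.

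For finite mixtures of turnover rates and monotone gaps, we determine the largest speed-up within an absolute constant. Finally, when only the consumption contrast is observed, the $N^{-1/5}$ estimation floor persists even if turnover is known.

## 1 Introduction

Exploration gives new videos their first views. Withdrawing it lowers posting and organic take-up, and the shared corpus shrinks. Shen et al. [1] ask how long an isolated experiment must run to see this change. Their horizon-blindness theorem bounds the fraction expressed by period $t$:

$$F(t)\le 1-(1-\omega)^t\le\omega t. \tag{1}$$

They recommend planning experiments from the turnover rate $\omega$ and estimating that rate from historical data.

Their recursions fix the number of organic views per video. With finite attention, a smaller corpus gives each remaining video more views. Appendix A.1 of [1] considers this feedback and concludes that it lowers the posting multiplier without affecting the timing results.

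The feedback does affect timing. After the switch, posting falls and the corpus thins. Views per video then rise, and posting recovers. Inflow therefore spends time below its final level, which the hypothesis of (1) excludes. The theorem in [1] is correct as stated, but it does not cover this case.

We determine how much of the bound survives. Concavity limits how quickly posting can recover, and that limit yields a sharp bound on the corpus. We make four contributions.

1. **Exact speed limit.** For a single turnover rate, we identify the optimal envelope for every multiplier bound $A$. It equals (1) at $A=1$ and is a quarter sine wave at $A=\infty$. We also find the exact threshold beyond which the gap can exceed its eventual value (Theorem 1).
2. **Shortest horizon.** We determine the least settling time, within a constant factor, in terms of turnover, multiplier and effect size. The matching example is the two-state model of [1] with a linear response and affine total attention (Theorem 2).
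3. **Measured kernels.** For any finite mixture of turnover rates, we bound how far a monotone gap can run ahead of the age–yield curve, and match the bound within a constant (Theorem 3).
4. **Imported turnover.** In [1], knowing $\omega$ improves the horizon law for estimation from $N^{-1/5}$ to $N^{-1/3}$, where $N$ is the number of users per arm. With unknown attention feedback, the consumption contrast alone cannot deliver that improvement (Theorem 4).

## 2 Related Work

**Corpus Experiments.** Su et al. [2] measure the value of exploration by diverting users and corpus together. Shen et al. [3] study the cost of this isolation. The closest work is [1], whose model, estimand and two-point testing argument we use. Competition is a known source of bias in one-sided marketplace experiments [4]. Our question is how it changes the time path inside an isolated cell.

**Feedback and Response Time.** The idea that negative feedback speeds up a slowly decaying stock is established. Rosenfeld, Elowitz and Alon [5] demonstrate it for gene regulation. Samuelson [6] separates monotone from oscillatory adjustment in a second-order economic model. The recurrence that defines our envelope is Polyak's heavy-ball iteration [7], and our threshold is its critical damping condition. What we prove is that this one linear recurrence is extremal over a class of nonlinear ecosystems of arbitrary dimension.

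**Monotone Control and Comparison Methods.** Taghavian [8] studies limits on monotone tracking when a designer chooses a linear controller. Here the limit comes from the concavity of creator behavior. Stopping an oscillator at its peak with a delayed input, as one of our constructions does, goes back to Smith [9]. We also use comparison with a positive fundamental solution [10], Kaluza's sign theorem [11], and a finite-dimensional case of the fact that completely monotone kernels have completely monotone resolvents [12].

## 3 The Ecosystem Under Finite Attention

### 3.1 Model

**Corpus.** Exploration is reduced at $t=0$, starting from a production equilibrium. The corpus $K_t$ and its inflow $I_t$ are normalized to equal one in production, and

$$K_t=\sum_{a\ge1}k_aI_{t-a},\qquad k_a=\sum_ip_i\,\omega_i(1-\omega_i)^{a-1}. \tag{2}$$

The mixture is finite, the weights $p_i>0$ sum to one, and $\omega_i\in(0,1)$. With a *single rate*, this is the stock recursion of [1]:

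$$K_{t+1}=(1-\omega)K_t+\omega I_t.$$

**Supply.** The nonnegative vector $x_t$ counts submissions by finitely many creator types. For $t\ge0$,

$$x_{t+1}=b+G(K_t)x_t,\qquad G_{ij}(K)=g_{ij}\bigl(B_j+q_jV_j(K)\bigr),\qquad I_t=q^\top x_t+u_t. \tag{3}$$

Here $b$ is baseline posting, $B_j$ is the view budget and $q_j$ is the take-up probability. A taken-up video receives $V_j(K)$ organic views. The term $u_t$ is any further inflow that does not react to the corpus, such as that of newcomers who depend on exploration. All these quantities are nonnegative. We make three assumptions.

- Each response $g_{ij}$ is nondecreasing and concave on $[0,\infty)$.
- Each $KV_j(K)$ is nondecreasing, so a larger corpus never attracts less attention in total.
- The switch lowers each $B_j$ and $q_j$ once, or leaves it unchanged. The sequence $u_t$ is nonincreasing from its production value $u_{-1}$.

The recursions of [1] are the case of one type, a single rate, constant $V$ and $u=0$.

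**Multiplier.** Fix $A\in[1,\infty]$ and put $R=1-1/A$. An ecosystem has *multiplier at most $A$* if

$$x_t-b\le Rx_t\qquad\text{for all }t\ge0.$$

Induced posts are then at most a share $R$ of each type's output. In the model of [1], the smallest such $A$ is the production posting multiplier. The value $A=\infty$ imposes no restriction. It also covers delayed responses, which can be written as chains of types with zero baseline.

**Gap.** Write

$$D_t=1-K_t,\qquad v_t=D_{t+1}-D_t,\qquad J_t=1-I_t.$$

An ecosystem is *convergent* if $D_t\to\delta>0$, and its expressed fraction is then $F(t)=D_t/\delta$. It is *monotone* if, in addition, $D_t$ is nondecreasing. As in [1], statements about $D_t$ transfer to corpus-mediated consumption when consumption is affine in the corpus.

### 3.2 How Fast Supply Can Rebound

One linear inequality constrains all these ecosystems.

**Lemma 1 (Rebound inequality).** *Suppose the multiplier is at most $A$ and $v_0,\dots,v_t\ge0$. Then $J_t\ge0$ and*

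$$J_t-J_{t+1}\le w_t:=\sum_{i=1}^tR^iv_{t-i}.$$

Conversely, any monotone shape that satisfies the inequality with some slack occurs exactly.

**Lemma 2 (Realization).** *Let $F$ be nondecreasing from $F(0)=0$ to the limit $1$. Put $\nu_t=F(t+1)-F(t)$, and define $\ell_t$ by $F(t)=\sum_{a=1}^tk_a\ell_{t-a}$. Suppose that for some $0<\rho<1$ and $0\le r<R$,*

$$\ell_t-\ell_{t+1}\le\rho\sum_{i=1}^tr^i\nu_{t-i}\qquad(t\ge0). \tag{4}$$

*Then for every sufficiently small $\delta>0$, some ecosystem with multiplier at most $A$ has $D_t=\delta F(t)$ for all $t$.*

The realizing ecosystem has one responsive type that shares a fixed amount of attention, together with a suitably timed decline in $u_t$. Both lemmas are proved in Appendix A.1.

## 4 Speed and Measurability

### 4.1 What a Short Window Can Express

For a single rate, define

$$\phi_0=1,\qquad\phi_1=1-\omega,\qquad\phi_{t+1}=(1+R-\omega)\phi_t-R\phi_{t-1}.$$

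Let $m$ be the first index with $\phi_m\le0$, or $\infty$ if there is none. Set

$$\Phi(t)=\sum_{0\le s<\min(t,m)}\phi_s,\qquad S(t)=\frac{\Phi(t)}{\Phi(\infty)}.$$

**Theorem 1 (Sharp speed limit).** *Consider ecosystems with a single rate $\omega$ and multiplier at most $A$.*

*(i) Every gap satisfies $D_t\le S(t)\sup_sD_s$. In particular, monotone ecosystems have $F(t)\le S(t)$. Moreover,*

$$S(t)\le\min(A\omega,\sqrt\omega)\,t.$$

*(ii) There are monotone ecosystems for which $\sup_t|F(t)-S(t)|$ is arbitrarily small.*

*(iii) If $\sqrt R+\sqrt\omega\le1$, then $m=\infty$ and every gap is nondecreasing. Its limit $\delta$ satisfies $D_{t+h}-D_t\le S(h)\,\delta$ for all $t,h\ge0$.*

*(iv) If $\sqrt R+\sqrt\omega>1$, then $m<\infty$ and some convergent ecosystem has $F(t)>1$ at some date. The supremum of $F(t)$ over dates and convergent ecosystems is at least $A\sqrt\omega$.*

*Proof sketch.* Up to period $m$, Lemma 1 writes any gap as a nonnegative combination of delayed copies of $\Phi$. Since $\Phi$ is concave, the undelayed copy is the fastest. Lemma 2 realizes arbitrarily close approximations to it. The threshold is where the recurrence acquires complex roots (Appendix A.3).

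At $A=1$ the envelope is $1-(1-\omega)^t$. At $A=\infty$ it is

$$S(t)=\frac{\sin t\theta}{\sin m\theta}\quad(t\le m),\qquad\theta=2\arcsin\frac{\sqrt\omega}{2},\qquad m=\Bigl\lceil\frac{\pi}{2\theta}-\frac12\Bigr\rceil.$$

A small effect can therefore be complete after about $\pi/(2\sqrt\omega)$ periods. No monotone ecosystem in the class finishes sooner, whatever its types, spillovers and delays.

The table evaluates the envelope at $\omega=0.005$. The running example of [1] uses this turnover and a multiplier of 10, and (1) allows only $0.10$ at period 21.

| Multiplier bound $A$ | $S(21)$ | First period with $S=1$ |
|---|---|---|
| $1$ | $0.10$ | never |
| $10$ | $0.78$ | $48$ |
| $\infty$ | $0.996$ | $22$ |

### 4.2 How Long an Experiment Must Run

The examples behind Theorem 1(ii) have small effects. A large effect takes longer, because the corpus cannot lose more than a share $\omega$ per period. Define

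$$\tau=\frac{\delta}{\omega}+\frac1{A\omega}+\frac2{\sqrt\omega}.$$

**Theorem 2 (Shortest horizon).** *Fix a single rate $\omega$, a multiplier bound $A$ and an eventual gap $\delta\in(0,1)$.*

*(i) If an ecosystem with these parameters has $|F(s)-1|\le\frac12$ for all $s\ge t$, then $t\ge\tau/11$.*

*(ii) For each $\beta\in[0,1)$, some monotone ecosystem with these parameters has*

$$1-F(t)\le\exp\bigl(\tfrac14-(1-\beta)t/\tau\bigr)\qquad(t\ge0).$$

*It has one type, a linear response and $u\equiv0$. Its total attention $KV(K)$ is affine, with elasticity at least $\beta$ at $K=1$.*

*Proof sketch.* Part (i) combines the envelope with $D_t\le\omega t$. Part (ii) chooses baseline posting just large enough to respect $A$ and prevent oscillation (Appendix A.4).

The speed-up does not require a fixed pool of attention. An elasticity of one half changes the guaranteed timescale by only a factor of two.

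Two conclusions of the fixed-views model reverse here. A larger multiplier shortens the best possible horizon, and so does a milder intervention. When $A\ge\omega^{-1/2}$ and $\delta\le\sqrt\omega$, that horizon is of order $\omega^{-1/2}$, and (1) fails by an unbounded factor as $\omega\to0$.

### 4.3 What a Measured Kernel Guarantees

The age–yield curve measured in [1] is not a single exponential. For the general kernel (2), define

$$F_0(t)=\sum_{a\le t}k_a,\qquad n^*=\min\{n:nF_0(n)\ge1\},\qquad M=\min(A,n^*).$$

The curve $F_0$ is the response to a permanent step in inflow.

**Theorem 3 (Largest speed-up).** *For any finite mixture of turnover rates, every monotone ecosystem with multiplier at most $A$ satisfies*

$$F(t)\le2\min\{1,MF_0(t)\}\qquad(t\ge0).$$

*One such ecosystem satisfies $F(t)\ge\frac1{23}\min\{1,MF_0(t)\}$ for all $t$.*

*Proof sketch.* By Lemma 1, a deep inflow shortfall must persist, and a persistent one pushes the gap past its limit. For the converse, we start from an ideal instantaneous feedback and add delayed copies until (4) holds (Appendix A.5).

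### 4.4 What Imported Turnover Leaves Unresolved

Suppose the observed consumption contrast is

$$Y_t=c+\eta D_t+\varepsilon_t\qquad(t=1,\dots,T),$$

with $\eta>0$ and independent $N(0,\sigma^2)$ errors, where $\sigma^2\propto1/N$. The target is $\Delta=\eta\delta$. The analyst knows $c$, $\eta$ and the single rate $\omega$. As in [1], let

$$\mathcal C=\frac{\Delta\,\omega^2}{2\sigma}\Bigl(\sum_{t\le T}t^4\Bigr)^{1/2}.$$

**Theorem 4 (Estimation floor with known turnover).** *Let the true gap be $D_t=\epsilon(1-(1-\omega)^t)$, with $0<\epsilon<1$. Let $\lambda>1$ satisfy*

$$1-1/\lambda\le(1-\epsilon)\min\{R,(1-\sqrt\omega)^2\},\qquad(\lambda-1)\,\mathcal C\le1.$$

*Consider any interval computed from $Y_1,\dots,Y_T$ that has coverage $1-\alpha$ over monotone ecosystems with rate $\omega$ and multiplier at most $A$. With probability at least $\frac12-2\alpha$, it contains both $\Delta$ and $\Delta/\lambda$.*

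*Proof sketch.* Attention feedback can divide the asymptote by $\lambda$ while preserving the initial slope. The two paths then differ only at order $t^2$ (Appendix A.6).

Since $\mathcal C$ is of order $N^{1/2}T^{5/2}$, resolving a fixed admissible factor $\lambda$ requires a horizon of order at least $N^{-1/5}$.

## 5 Discussion

In our examples the gap settles early because recovering supply removes much of the loss that would otherwise follow. Faster expression therefore need not mean a larger signal.

**Implications for Practice.**

1. **Plan from more than turnover.** The shortest possible horizon also depends on the multiplier and the effect size (Theorem 2).
2. **Check the threshold before reporting an increment as a lower bound.** The shape-robust bound in [1] assumes a monotone gap. For a single rate at or below the threshold, monotonicity is guaranteed, and the bound from an $h$-period increment can be multiplied by $1/S(h)$. Above the threshold, an increment can exceed the eventual effect.
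3. **Use posting inside the isolated cell.** The two ecosystems in Theorem 4 differ in whether posting rebounds. That series carries information missing from the historical turnover rate.

**Limitations.** The model is deterministic, has one corpus index, and fixes per-item budgets after the switch. The results describe what the model permits. They do not show that the platform in [1] is close to the extremal cases. Theorem 3 is restricted to monotone gaps and its constants are not optimized. Theorem 4 is a lower bound for the consumption series alone, and we give no matching estimator.

## 6 Conclusion

Horizon blindness survives finite attention in a weaker form. For a single turnover rate and concave posting responses, the share of the peak gap expressed by period $t$ is at most $\min(A\omega,\sqrt\omega)\,t$. The envelope $S$ behind this bound cannot be improved within the class, so any stronger guarantee requires more information about the ecosystem.

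## A Supporting Lemmas and Proofs

**Appendix roadmap.** Section A.1 proves Lemmas 1 and 2. Section A.2 sets up the two-state examples. Sections A.3–A.6 prove the theorems in order. Vector and matrix inequalities are entrywise.

### A.1 Rebound and realization

**Inverting the kernel.** Let

$$\kappa(z)=\sum_{a\ge1}k_az^{a-1}=\sum_i\frac{p_i\omega_i}{1-(1-\omega_i)z}.$$

Kaluza's theorem [11] states that if a power series has positive, log-convex coefficients, then every nonconstant coefficient of its reciprocal is nonpositive. The sequence $k_a$ is log-convex by Cauchy–Schwarz. Hence

$$1/\kappa(z)=1/k_1-\sum_{i\ge1}d_iz^i,\qquad d_i\ge0.$$

The rational function $\kappa$ has positive real part on the closed unit disc, so this series converges at $z=1$. Thus $\sum_id_i=1/k_1-1$.

Equation (2) gives $\sum_tD_{t+1}z^t=\kappa(z)\sum_tJ_tz^t$, and therefore

$$J_t=D_{t+1}/k_1-\sum_{i=1}^td_iD_{t+1-i}. \tag{5}$$

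If $0=D_0\le\dots\le D_{t+1}$, it follows that

$$D_{t+1}\le J_t\le D_{t+1}/k_1. \tag{6}$$

Equation (5) also shows that $D_t\to\delta$ implies $J_t\to\delta$. Note that $K_t>0$ at every date, because every $k_a$ is positive.

*Proof of Lemma 1.* A nonnegative concave function on $[0,\infty)$ satisfies $g(\xi y)\le\xi g(y)$ for $\xi\ge1$. For $K'\le K$, the attention assumption gives $V_j(K')\le(K/K')V_j(K)$. Since each $g_{ij}$ is nondecreasing,

$$G(K')\le(K/K')\,G(K).$$

We prove by induction that

$$x_{s+1}\le(1+w_s/K_s)\,x_s\qquad(0\le s\le t). \tag{7}$$

The case $s=0$ holds because $x_0$ is the production equilibrium and the switch does not raise any entry of $G(1)$. Assume (7) for some $s<t$. Since $K_s=K_{s+1}+v_s\ge K_{s+1}$,

$$x_{s+2}-b\le\frac{K_s}{K_{s+1}}\Bigl(1+\frac{w_s}{K_s}\Bigr)G(K_s)x_s=\Bigl(1+\frac{v_s+w_s}{K_{s+1}}\Bigr)(x_{s+1}-b).$$

Subtract $x_{s+1}-b$ from both sides. Using $x_{s+1}-b\le Rx_{s+1}$ and $w_{s+1}=R(v_s+w_s)$ gives (7) at $s+1$.

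Because $u$ is nonnegative and nonincreasing, (7) yields $I_{t+1}-I_t\le w_tI_t/K_t$. By (6), $J_t\ge0$ and $I_t\le K_{t+1}\le K_t$. The claim follows. ∎

*Proof of Lemma 2.* Take one type with the identity response, $B=0$, $q=1$, $V(K)=r/K$ and $b=\rho(1-r)$. Its production level is $x_0=\rho$, and we set $u_{-1}=1-\rho$. Define

$$K_t=1-\delta F(t),\qquad x_{t+1}=b+rx_t/K_t,\qquad u_t=1-\delta\ell_t-x_t.$$

These sequences solve (2) and (3). It remains to check the conditions on $u$ and the multiplier.

We have $x_1=x_0$. By induction, $x_t$ is nondecreasing and

$$x_{t+2}-x_{t+1}=\frac{r(x_{t+1}-x_t)}{K_{t+1}}+\frac{rx_t\,\delta\nu_t}{K_tK_{t+1}}\ge r\,(x_{t+1}-x_t+\rho\delta\nu_t).$$

Iterating and applying (4),

$$x_{t+1}-x_t\ge\rho\delta\sum_{i=1}^tr^i\nu_{t-i}\ge\delta(\ell_t-\ell_{t+1}).$$

Hence $u_{t+1}\le u_t$. Applying (6) to $(F,\ell)$ gives $0\le\ell_t\le1/k_1$, so also $u_0\le u_{-1}$.

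For small $\delta$ we have $r':=r/(1-\delta)<R$. Then $x_t\le b/(1-r')$, which gives the multiplier bound. As $\delta\to0$, this upper bound tends to $\rho<1$. Hence $u_t\ge0$ for all $t$ once $\delta$ is small enough. ∎

### A.2 Two-state examples

Take a single rate and one type with the identity response, $q=1$ and $V(K)=\beta+\gamma/K$. Suppose that $B=0$ and $u_t=0$ after the switch, and that $b+\gamma=(1-\beta)(1-\delta)$. Put

$$y_t=\delta-D_t,\qquad\bar\omega=(1-\beta)\omega.$$

The stock recursion gives $x_t=K_t-v_t/\omega$, so

$$x_{t+1}=b+\gamma+\beta K_t-V(K_t)v_t/\omega.$$

Substitute this into $v_{t+1}=\omega(K_{t+1}-x_{t+1})$ and use $K_t=K_{t+1}+v_t$. The result is the exact recursion

$$y_{t+1}=y_t-v_t,\qquad v_{t+1}=\bar\omega y_{t+1}+c_tv_t, \tag{8}$$

with $c_t=V(K_t)-\beta\omega$.

**Lemma 3 (No overshoot).** *Let any sequences satisfy (8) with $0<\bar\omega<1$, $y_0>0$ and $0\le v_0\le\sqrt{\bar\omega}\,y_0$. Suppose $0\le c_t\le(1-\sqrt{\bar\omega})^2$ whenever $0<y_t\le y_0$. Then $y_t$ is positive and nonincreasing, and tends to zero.*

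*Proof.* Suppose $0<y_t\le y_0$ and $0\le v_t\le\sqrt{\bar\omega}\,y_t$. Then $(1-\sqrt{\bar\omega})y_t\le y_{t+1}\le y_t$, and

$$\bar\omega y_{t+1}\le v_{t+1}\le\bigl[\bar\omega+(1-\sqrt{\bar\omega})\sqrt{\bar\omega}\bigr]y_{t+1}=\sqrt{\bar\omega}\,y_{t+1}.$$

This closes the induction. The left inequality gives geometric decay. ∎

**The newcomer example.** For $\gamma,\epsilon\in(0,1)$, let $\mathcal E(\gamma,\epsilon)$ be the case with $\beta=0$, zero budget throughout, $b=(1-\gamma)(1-\epsilon)$ and $x_0=1-\epsilon$. The switch drops $u$ from $\epsilon$ to zero. Then (8) holds with

$$y_0=\delta=(1-\gamma)\epsilon,\qquad v_0=\omega\epsilon,\qquad c_t=\gamma/K_t.$$

### A.3 Proof of Theorem 1

**The envelope.** The recurrence for $\phi$ is equivalent to

$$\phi_{t+1}=\phi_t-\omega\sum_{i=0}^tR^i\phi_{t-i}\qquad(t\ge0). \tag{9}$$

Let $\psi_t=\phi_t$ for $t<m$ and $\psi_t=0$ otherwise. By (9), $0\le\psi_{t+1}\le(1-\omega)\psi_t$. So $\Phi$ is concave and bounded. For every $t$,

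$$\psi_t-\psi_{t+1}\le\omega\sum_{i=0}^tR^i\psi_{t-i}\le\omega\Phi(t+1). \tag{10}$$

Summing the first inequality over $t$ gives $1\le A\omega\Phi(\infty)$. Next, multiply the outer terms of (10) by $\psi_t+\psi_{t+1}=\Phi(t+2)-\Phi(t)$ and sum. Both sides telescope, giving $1\le\omega\Phi(\infty)^2$. Since $\Phi(t)\le t$, we obtain $S(t)\le\min(A\omega,\sqrt\omega)\,t$.

**Part (i).** Define

$$f_0=v_0=\omega J_0\ge0,\qquad f_{t+1}=\omega(w_t-J_t+J_{t+1}).$$

Since $v_t=\omega(J_t-D_t)$,

$$v_{t+1}=v_t-\omega\sum_{i=0}^tR^iv_{t-i}+f_{t+1}.$$

By (9) and linearity, $v_t=\sum_{s\le t}f_s\phi_{t-s}$.

Let $t<m$ and suppose $v_0,\dots,v_{t-1}\ge0$. Lemma 1 gives $f_0,\dots,f_t\ge0$, and hence $v_t\ge0$. By induction, $f_t\ge0$ and $v_t\ge0$ for all $t<m$. Summing the increments,

$$D_t=\sum_{s<t}f_s\Phi(t-s)\qquad(t\le m). \tag{11}$$

The ratio $\Phi(j+1)/\Phi(j)=1+\psi_j/\Phi(j)$ is nonincreasing in $j\ge1$. For finite $n$ with $s<t\le n\le m$, this implies

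$$\frac{\Phi(t-s)}{\Phi(n-s)}\le\frac{\Phi(t)}{\Phi(n)}.$$

Thus (11) gives $D_t\le D_n\Phi(t)/\Phi(n)$. Take $n=m$, or let $n\to\infty$ if $m=\infty$. Writing $D_\infty=\lim_tD_t$ in the latter case,

$$D_t\le S(t)D_m\qquad(t\le m). \tag{12}$$

For $t>m$ we have $S(t)=1$, and the claim is immediate.

**Part (ii).** If $R=0$, a step in $u$ with unresponsive creators gives $F=S$. Otherwise take $0<\rho<1$ and $0\le r<R$. Define $\tilde\psi_0=1$ and

$$\tilde\psi_{t+1}=\max\Bigl\{0,\ (1-\omega)\tilde\psi_t-\omega\rho\sum_{i=1}^tr^i\tilde\psi_{t-i}\Bigr\}.$$

Then $0\le\tilde\psi_t\le(1-\omega)^t$. Let $F$ have increments $\nu_t=\tilde\psi_t/\sum_s\tilde\psi_s$. For a single rate,

$$\omega(\ell_t-\ell_{t+1})=(1-\omega)\nu_t-\nu_{t+1},$$

so (4) holds and Lemma 2 realizes $F$.

As $(\rho,r)\to(1,R)$, each $\tilde\psi_t$ tends to $\psi_t$. Dominated convergence gives $\sum_t|\tilde\psi_t-\psi_t|\to0$. Hence $F\to S$ uniformly.

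**Part (iii).** Apply Lemma 3 with $y_t=\phi_t$, $\bar\omega=\omega$ and $c_t=R$. It shows that $m=\infty$, so every gap is nondecreasing by the proof of (i). Monotone convergence in (11) gives $\delta=\Phi(\infty)\sum_sf_s$.

Extend $\Phi$ by zero to negative arguments. Since $\psi$ is nonincreasing, $\Phi(j+h)-\Phi(j)\le\Phi(h)$ for every integer $j$. Therefore

$$D_{t+h}-D_t\le\Phi(h)\sum_sf_s=S(h)\,\delta.$$

**Part (iv).** Now $0<1+R-\omega<2\sqrt R$. The characteristic roots are $\sqrt R\,e^{\pm i\theta}$ with $0<\theta<\pi/2$. So $\phi$ changes sign and $m<\infty$.

Suppose $A<\infty$, and consider $\mathcal E(\gamma,\epsilon)$ with $\gamma=R-\sqrt\epsilon$. Each step of (8) multiplies $(y_t,v_t)^\top$ by $W(c_t)$, where

$$W(c)=\begin{pmatrix}1&-1\\ \omega&c-\omega\end{pmatrix},\qquad c_t=\frac{\gamma}{1-\delta+y_t}.$$

The matrix $W(R)$ has spectral radius $\sqrt R<1$. Fix a norm in which $W(c)$ is a uniform strict contraction for all $c$ near $R$. For small $\epsilon$ the orbit starts within $O(\epsilon)$ of zero. By induction it stays there and converges to zero. The ecosystem is therefore convergent, and $x_t=1+O(\epsilon)$ uniformly in $t$. Since $Ab=(1+A\sqrt\epsilon)(1-\epsilon)$, its multiplier is at most $A$ for small $\epsilon$.

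As $\epsilon\to0$, the vector $(y_t,v_t)^\top/\epsilon$ tends to $W(R)^t(1-R,\omega)^\top$. The second coordinate of this limit is $\omega\phi_t$. This holds directly for $t=0,1$, and then for all $t$ by Cayley–Hamilton. Hence

$$F(m)\to A\omega\Phi(\infty)\ge A\sqrt\omega.$$

The first inequality in (10) is strict at $t=m$, so also $A\omega\Phi(\infty)>1$. For $A=\infty$, use these examples with arbitrarily large finite $A$. ∎

### A.4 Proof of Theorem 2

**Part (i).** Since $J_s\le1$, we have $\delta/2\le D_t\le\omega t$. If $t\ge m$, then $S(t)=1$. Otherwise (12) and $D_m\le3\delta/2$ give $S(t)\ge1/3$. In either case Theorem 1(i) yields

$$\frac1{A\omega}\le3t,\qquad\frac1{\sqrt\omega}\le3t.$$

Thus $\tau\le2t+3t+6t=11t$.

**Part (ii).** Put

$$b=1/A+2\sqrt{\bar\omega},\qquad B=(1-\beta)\delta,\qquad\gamma=1-\beta-B-b.$$

Since $2\sqrt{1-\beta}\le2-\beta$ and $\omega\le\sqrt\omega$,

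$$B+b+\beta\omega\le\omega\tau. \tag{13}$$

If $\gamma<0$, then (13) gives $(1-\beta)/\tau<\omega$. In this case take the zero response, baseline one and constant $V$, and lower take-up from $1$ to $1-\delta$. Then $1-F(t)=(1-\omega)^t$, which suffices.

If $\gamma\ge0$, use the example of A.2 with production budget $B$, switched to zero. Its production equilibrium is $x_0=1$, so $v_0=0$. Total attention $\beta K+\gamma$ has elasticity at least $\beta$ at $K=1$, because $\beta+\gamma\le1$.

For $K_t\in[1-\delta,1]$, the coefficient $c_t$ satisfies

$$c_t\ge\underline c:=\beta+\gamma-\beta\omega\ge0,\qquad c_t\le V(1-\delta)=1-\frac{b}{1-\delta}\le(1-\sqrt{\bar\omega})^2.$$

By Lemma 3 the ecosystem is monotone with limit $\delta$. Also $x_t\le K_t\le1$ and $b\ge1/A$, so its multiplier is at most $A$.

Let $\zeta_t=v_t/y_t$ and $H=1/(1-\underline c)$. Equation (8) gives $\zeta_{t+1}\ge\bar\omega+\underline c\,\zeta_t$, so $\zeta_t\ge\bar\omega H(1-\underline c^{\,t})$. Therefore

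$$1-F(t)=\prod_{s<t}(1-\zeta_s)\le\exp\bigl(\bar\omega H^2-\bar\omega Ht\bigr).$$

Finally, $1/H=B+b+\beta\omega$ lies between $2\sqrt{\bar\omega}$ and $\omega\tau$. Hence $\bar\omega H^2\le\frac14$ and $\bar\omega H\ge(1-\beta)/\tau$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Lemma 1 gives $J_t\ge0$ and $J_t-J_{t+1}\le w_t\le\delta$ for every $t$. Hence, for any $n\ge1$,

$$\delta\ge D_{t+n}\ge\sum_{a=1}^nk_aJ_{t+n-a}\ge F_0(n)\bigl(J_t-(n-1)\delta\bigr).$$

Taking $n=n^*$ gives $J_t\le2n^*\delta$.

If $A<\infty$, then $\sum_sw_s=(A-1)\delta$. Since $J_s\to\delta$, summing Lemma 1 from $t$ onward gives $J_t\le A\delta$. In all cases $J_t\le2M\delta$, and (2) gives $F(t)\le2MF_0(t)$. Monotonicity gives $F(t)\le1$.

**Parameters for the lower bound.** If $M<4$, a step in $u$ with unresponsive creators gives $F=F_0$, which suffices. Otherwise set

$$n=\lfloor M/4\rfloor,\qquad\mu=n/4,\qquad\rho=\tfrac12,\qquad r=1-2/M<R.$$

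Bernoulli's inequality gives $r^i\ge\frac12$ for $i\le n$. Also $n+1<n^*$, so $(n+1)F_0(n+1)<1$. Consequently

$$\rho\sum_{i=1}^nr^i\ge\mu,\qquad\mu F_0(n+1)\le\tfrac14,\qquad1+\mu\ge M/16. \tag{14}$$

**A reference shape.** Define

$$\sum_t\pi_tz^t=\frac{(1+\mu)\kappa(z)}{1+\mu\kappa(z)},\qquad P(t)=\sum_{s<t}\pi_s.$$

Let $e$ have entries $\sqrt{p_i\omega_i}$, and put $L=\operatorname{diag}(1-\omega_i)$ and $Q=\mathrm{Id}+\mu ee^\top$. Then $\kappa(z)=e^\top(\mathrm{Id}-zL)^{-1}e$. The Sherman–Morrison formula gives $\kappa/(1+\mu\kappa)=e^\top(Q-zL)^{-1}e$, so

$$\pi_t=(1+\mu)\,e^\top Q^{-1/2}\bigl(Q^{-1/2}LQ^{-1/2}\bigr)^tQ^{-1/2}e.$$

The middle matrix is symmetric with spectrum in $[0,1)$. Thus $\pi_t$ is nonnegative and nonincreasing. It sums to one because $\kappa(1)=1$.

Comparing generating functions shows that

$$P(t)=\sum_{a=1}^tk_ah_{t-a},\qquad h_t=1+\mu-\mu P(t+1).$$

The sequence $h$ is positive and nonincreasing, so

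$$F_0(t)\bigl(1+\mu-\mu P(t)\bigr)\le P(t)\le(1+\mu)F_0(t).$$

Combining these two inequalities with (14) gives

$$P(t)\ge\frac{(1+\mu)F_0(t)}{1+\mu F_0(t)}\ge\frac{\min\{1,MF_0(t)\}}{17},\qquad h_n\ge\tfrac34(1+\mu)\ge\tfrac34h_0. \tag{15}$$

For $t\ge n$, monotonicity of $\pi$ and (14) give

$$h_t-h_{t+1}=\mu\pi_{t+1}\le\rho\sum_{i=1}^tr^i\pi_{t-i}. \tag{16}$$

So $P$ satisfies (4) except possibly in its first $n$ periods.

**Repairing the early periods.** Define nonnegative weights by $\chi_0=1$ and

$$h_0\chi_t=\sum_{i=1}^{\min(n,t)}(h_{i-1}-h_i)\chi_{t-i}\qquad(t\ge1).$$

The coefficients of this renewal recursion sum to $1-h_n/h_0<1$. Hence $Z:=\sum_t\chi_t=h_0/h_n\le\frac43$. Set

$$F(t)=Z^{-1}\sum_{s\le t}\chi_sP(t-s).$$

Then $F$ is nondecreasing from zero to one, with $\nu=Z^{-1}\chi*\pi$ and $\ell=Z^{-1}\chi*h$. The definition of $\chi_{t+1}$ cancels exactly the terms that (16) does not cover:

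$$
\begin{aligned}
Z(\ell_t-\ell_{t+1})&=\sum_{s=0}^t\chi_s(h_{t-s}-h_{t-s+1})-h_0\chi_{t+1}\\
&=\sum_{0\le s\le t-n}\chi_s(h_{t-s}-h_{t-s+1})\ \le\ Z\rho\sum_{i=1}^tr^i\nu_{t-i}.
\end{aligned}
$$

Lemma 2 therefore realizes $F$. By (15),

$$F(t)\ge\frac{P(t)}{Z}\ge\frac3{68}\min\{1,MF_0(t)\}\ge\frac1{23}\min\{1,MF_0(t)\}.\qquad∎$$

### A.6 Proof of Theorem 4

The true path arises from a step in $u$ with unresponsive creators, so it lies in the class. Take the alternative $\mathcal E(\gamma,\epsilon)$ with $\gamma=1-1/\lambda$. In this proof, $D_t$, $K_t$ and $x_t$ refer to the alternative.

The hypothesis gives $\gamma/K\le\min\{R,(1-\sqrt\omega)^2\}$ for $K\ge1-\epsilon$. It also gives $\lambda\le\omega^{-1/2}$, so $v_0/y_0=\lambda\omega\le\sqrt\omega$. By Lemma 3, the alternative is monotone with limit $\epsilon/\lambda$, so its target is $\Delta/\lambda$. Its multiplier is at most $A$, because $x_0=b/(1-\gamma)$ with $\gamma\le R$, and $x_{t+1}\le b+Rx_t$.

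Let $\xi_t=x_t-x_0$ be the posting rebound. Then $\xi_0=0$ and

$$\xi_{t+1}=\gamma\xi_t+\gamma D_t\,x_t/K_t.$$

So $\xi_t\ge0$ and $J_t=\epsilon-\xi_t\le\epsilon$, which gives $D_t\le\epsilon\omega t$. Since $x_t\le K_t$,

$$\xi_t\le\frac{\gamma}{1-\gamma}\,\epsilon\omega t=(\lambda-1)\epsilon\omega t.$$

The true and alternative gaps therefore differ by

$$\sum_{a=1}^tk_a\xi_{t-a}\le\omega\sum_{s<t}\xi_s\le\tfrac12(\lambda-1)\epsilon\omega^2t^2.$$

We finish with the two-point argument of [1]. The Kullback–Leibler divergence between the two Gaussian laws is at most $(\lambda-1)^2\mathcal C^2/2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

Coverage at the alternative then implies that, under the truth, the interval contains $\Delta/\lambda$ with probability at least $\frac12-\alpha$. It misses $\Delta$ with probability at most $\alpha$. It therefore contains both with probability at least $\frac12-2\alpha$. ∎
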